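# When low-rank structure forces low-dimensional dynamics in linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank connectivity is often expected to produce low-dimensional activity, but Wan and Rosenbaum showed that this can fail under high-dimensional input. Here, we determine when it cannot fail. We study stable linear networks of $N$ nodes whose connectivity is a bounded bulk plus an arbitrary matrix of rank $r=o(N)$. The inputs are i.i.d. and stationary, with a power spectrum that decays at most polynomially. We assume that the bulk has limiting moments and that its limiting spectrum has no mass on the stability boundary. We prove that $o(N)$ principal components capture almost all variance exactly when the network's gain diverges. This happens for every stabilizing low-rank part exactly when the bulk alone is not stable in mean square. For a Gaussian bulk of spectral radius $\rho$, the condition is $\rho\ge1$. When $\rho>1$ and $r\ge N^\epsilon$ for a fixed $\epsilon>0$, the largest dimension attainable by a stable network is $\sqrt{Nr}$, up to constants. No independence, alignment, or bound on the strength of the low-rank part is assumed.

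## I. Introduction

The connectivity matrices of many biological and social networks are dominated by a small fraction of their singular values [1]. This motivates the hypothesis that their dynamics are low-dimensional too, an idea that underlies much work on recurrent neural circuits [2].

Wan and Rosenbaum [3] tested the hypothesis in networks driven by high-dimensional input. They added a strong low-rank matrix $W_0$ to a random bulk $W_1$. They found high-dimensional responses whenever the row and column spaces of $W_0$ overlap sufficiently, for example when the two spaces coincide (the EP property). Related results were obtained for weaker connectivity [4]. Low rank alone therefore does not imply low dimension, and it is natural to ask when it does.

The analysis in [3] takes the bulk to be stable on its own and independent of $W_0$. Low-rank structure that is learned or designed need not satisfy either condition. It is generally correlated with the bulk [5], it is often added to an unstable bulk [6], and the tuned weights can be what keeps the network stable [7].

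In this study, we allow any $W_0$ of rank $o(N)$ for which the network is stable. We call dynamics low-dimensional when $o(N)$ principal components capture almost all variance. Under three assumptions on the input and the bulk, stated in Section III, we prove two equivalences. An individual network is low-dimensional if and only if its gain diverges (Claim 1). All stable networks with a given bulk are low-dimensional if and only if the impulse response of the bulk has infinite energy per node (Claim 2).

For a Gaussian bulk, we then find how large the dimension can be. Any stationary response with gain $g$ has dimension at most of order $N/\sqrt g+\sqrt{Nr}$, provided $r\ge N^\epsilon$ (Claim 3). When the bulk has spectral radius greater than one, the order $\sqrt{Nr}$ is attained by some stable networks and exceeded by none (Claim 4). Finally, we give two consequences for nonlinear networks. Proofs are in the appendices.

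## II. Low-dimensional dynamics in a ring with symmetric rank-one structure

We measure time in units of the node time constant and consider
$$
\frac{d\mathbf z}{dt}=-\mathbf z+W\mathbf z+\mathbf x,\qquad W=W_0+W_1, \tag{1}
$$
where $W_0$ and $W_1$ are real $N\times N$ matrices.

As a first example, let $W_1$ be a directed ring with weight $\rho>0$. Let $W_0=-\sigma\mathbf e_N\mathbf e_N^T$ be strong self-inhibition of one node. This low-rank part is symmetric, hence EP. The characteristic polynomial of $W$ is $\lambda^{N-1}(\lambda+\sigma)-\rho^N$. It has no root with $\operatorname{Re}\lambda\ge1$ when $\sigma\ge\rho^N$, so the network is then stable.

Strong self-inhibition cuts the ring into a chain, along which slow signals are multiplied by $\rho$ at each step. If $\rho<1$, each node responds mostly to nearby input and variance is spread over the whole network. If $\rho>1$, variance grows along the chain and concentrates near its end. The rank and alignment of $W_0$ are the same in the two cases, and both networks are stable. The difference lies in the bulk. We next show that this behavior is general.

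## III. General conditions for low-dimensional dynamics

Let $C$ be the stationary covariance matrix of $\mathbf z$, and write $\operatorname{Var}\mathbf z=\operatorname{tr}C$. Define the dimension and the gain by
$$
D=\frac{(\operatorname{tr}\sqrt C)^2}{\operatorname{tr}C},\qquad g^2=\frac{\operatorname{Var}\mathbf z}{\operatorname{Var}\mathbf x}.
$$
The dimension $D$ bounds the participation ratio $D_{\rm PR}=(\operatorname{tr}C)^2/\operatorname{tr}C^2$ from above. The first $k$ principal components miss at most a fraction $D/k$ of the variance.

We say that dynamics are *low-dimensional* if $D/N\to0$. Appendix B compares this definition with the one in [3]. The notation $a\lesssim b$ means that $a/b$ is bounded by a constant independent of $N$, $r$ and $W_0$.

### A. Assumption 1: Dynamics are stable and inputs are high-dimensional.

All eigenvalues of $W$ have real part less than $1$. No margin is required.

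The inputs $\mathbf x_j(t)$ are i.i.d. stationary processes with autocovariance $\int e^{i\omega t}c_x(\omega)\,d\omega$ and unit variance. The spectral density $c_x$ is independent of $N$, bounded and continuous, and
$$
c_x(\omega)\gtrsim(1+\omega^2)^{-m}
$$
for some integer $m\ge1$. Ornstein–Uhlenbeck input with any correlation time is an example. Under this assumption,
$$
C=\int R(\omega)R(\omega)^*c_x(\omega)\,d\omega,\qquad R(\omega)=(1+i\omega-W)^{-1}.
$$

### B. Assumption 2: Connectivity is a low-rank matrix plus a bounded bulk.

The rank of $W_0$ is at most $r=o(N)$, and $\|W_1\|\le M$ for a constant $M\ge1$. The normalized trace of every fixed product of $W_1$ and $W_1^T$ converges as $N\to\infty$. This last condition always holds along a subsequence.

The bulk need not be random. The matrix $W_0$ may have any norm and may depend on $W_1$ in any way.

### C. Assumption 3: The bulk spectrum has no mass on the stability boundary.

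The eigenvalues of a non-normal matrix can change completely under a rank-one perturbation, so we use a regularized spectrum. For $\zeta\in\mathbb C$ and $\eta\ge0$, set
$$
L_\eta(\zeta)=\log\det\big[(\zeta-W_1)^*(\zeta-W_1)+\eta^2\big].
$$
By Assumption 2, $\ell_\eta=\lim_N L_\eta/N$ exists for $\eta>0$. As $\eta\downarrow0$, it decreases to a subharmonic function $\ell_0$. The probability measure $\mu=\Delta\ell_0/4\pi$ is the Brown measure of the bulk [8]. We assume that
$$
\mu\{\zeta:\operatorname{Re}\zeta=1\}=0 .
$$
This holds whenever $\mu$ has a density or is rotationally symmetric about the origin.

### D. Dynamics are low-dimensional exactly when the gain diverges.

**Claim 1.** *Under Assumptions 1–3, $D/N\to0$ if and only if $g\to\infty$.*

The substantial direction says that a network cannot strongly amplify its input and keep the response spread over a positive fraction of its dimensions. An amplified response at frequency $\omega$ is an approximate null vector of $1+i\omega-W$. Such vectors could, in principle, sweep out the whole space as $\omega$ varies. In Appendix C, we bound the dimension that they sweep out in terms of $r$ and the regularized spectrum of $W_1$ near the line $\operatorname{Re}\zeta=1$.

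Assumption 3 cannot be dropped. Take $N$ even and $W_1=I+S$, where $S$ is bounded and antisymmetric with distinct eigenvalues $i\omega_j$. Take $W_0=-\sigma\mathbf u\mathbf u^T$, where the unit vector $\mathbf u$ overlaps equally with all eigenvectors of $S$. As $\sigma\downarrow0$ at fixed $N$, each mode is damped at rate asymptotic to $\sigma/N$, and the principal variances are asymptotic to $\pi Nc_x(\omega_j)/\sigma$. This bank of oscillators has arbitrarily large gain and $D\gtrsim N$.

### E. Conditions under which low rank forces low dimension

Define the energy per node of the impulse response of the bulk,
$$
\mathcal E=\int_0^\infty\lim_{N\to\infty}\frac1N\big\|e^{t(W_1-I)}\big\|_F^2\,dt .
$$
We call the bulk *stable in mean square* if $\mathcal E<\infty$.

**Claim 2.** *Let the input and the bulk be as in Assumptions 1–3.*

*(a) If $\mathcal E=\infty$, then every stable sequence $W=W_0+W_1$ with $\operatorname{rank}W_0=o(N)$ has low-dimensional dynamics.*

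*(b) If $\mathcal E<\infty$, then some such sequence has $D\gtrsim N$.*

*Case (a) applies whenever $\mu\{\operatorname{Re}\zeta>1\}>0$.*

For example, let $W_1=\rho Z/\sqrt N$, where $Z$ has i.i.d. entries with mean zero, variance one and finite moments. Almost surely, $W_1$ is bounded, its moments converge to those of a circular element, and $\mu$ is uniform on the disc of radius $\rho$ [9,10]. In particular, $N^{-1}\operatorname{tr}W_1^k(W_1^T)^l\to\delta_{kl}\rho^{2k}$, so
$$
\mathcal E=\frac12\sum_{k\ge0}\binom{2k}{k}\Big(\frac\rho2\Big)^{2k}
=\begin{cases}\dfrac1{2\sqrt{1-\rho^2}},&\rho<1,\\[2mm] \infty,&\rho\ge1.\end{cases} \tag{2}
$$
Hence, **low rank forces low dimension exactly when $\rho\ge1$.** Equation (2) also holds for the ring in Section II, whose Brown measure is uniform on a circle.

## IV. A square-root law in networks with a Gaussian bulk

Now let $W_1=\rho Z/\sqrt N$ with standard normal entries in $Z$, as in [3]. Fix $\epsilon\in(0,1)$ and write $\bar r=\max(r,N^\epsilon)$. Constants may depend on $\rho$ and $\epsilon$.

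Our first bound allows any stationary input, including input that depends on the state. It also allows any feedback $\mathbf y(t)$, linear or not, that acts through $r$ fixed directions:
$$
\frac{d\mathbf z}{dt}=-\mathbf z+W_1\mathbf z+U\mathbf y+\mathbf x,\qquad U\in\mathbb R^{N\times r}. \tag{3}
$$

**Claim 3.** *Fix $\rho>0$. Almost surely, for all large $N$, the following holds for every $r\le N$ and every $U$. Each stationary solution of Eq. (3) with $0<\operatorname{Var}\mathbf z<\infty$ and $\operatorname{Var}\mathbf x<\infty$ satisfies*
$$
D\lesssim \frac N{\sqrt g}+\sqrt{N\bar r}.
$$

When the bulk is unstable, stability makes the first term negligible, and the second term is attained.

**Claim 4.** *Fix $\rho>1$ and an input as in Assumption 1. Almost surely, for all large $N$ and all $1\le r\le N$, the stable networks $W=W_0+W_1$ with $\operatorname{rank}W_0\le r$ have the following properties.*

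*(a) If $r\le N/2$, all of them have $g\ge c\,e^{cN/r}$, where $c>0$ is a constant.*

*(b) All of them have $D\lesssim\sqrt{N\bar r}$.*

*(c) There is one with $D_{\rm PR}\gtrsim r\sqrt{N/\bar r}$.*

*In particular, for $N^\epsilon\le r\le N$, the suprema of $D$ and of $D_{\rm PR}$ over these networks are both of order $\sqrt{Nr}$.*

Since $\epsilon$ is arbitrary, the largest dimension at fixed rank is $N^{1/2+o(1)}$. At rank $r=\alpha N$, the largest fraction of dimensions in use is of order $\sqrt\alpha$.

The square root comes from a balance between two counts. About $Nw$ eigenvalues of the bulk lie within distance $w$ of the stability boundary. The other modes have a memory of about $1/w$, during which $r$ feedback channels can excite about $r/w$ directions. The sum $Nw+r/w$ is smallest at $w=\sqrt{r/N}$.

## V. Consequences for nonlinear networks

Consider
$$
\frac{d\mathbf z}{dt}=-\mathbf z+(W_0+W_1)\phi(\mathbf z)+\mathbf b+\mathbf x, \tag{4}
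$$
with Gaussian $W_1$ as above. The vector $\mathbf b$ is constant, and $\phi$ acts entrywise and has a bounded, continuous derivative. At an equilibrium $\mathbf z^0$ of the unforced system, define
$$
\rho_{\rm eff}^2=\frac{\rho^2}{N}\sum_j\phi'(\mathbf z^0_j)^2 .
$$

**Claim 5.** *Almost surely, for every sequence of matrices $W_0$ of rank $o(N)$, vectors $\mathbf b$, and linearly stable equilibria with $\liminf\rho_{\rm eff}\ge1$, the linearized response to input as in Assumption 1 is low-dimensional.*

Claim 3 also applies away from equilibrium. Fix $\gamma>0$. Equation (4) has the form of Eq. (3), with bulk $\gamma W_1$ and input $\mathbf b+\mathbf x+W_1[\phi(\mathbf z)-\gamma\mathbf z]$. Therefore, almost surely for large $N$, every stationary state of finite, positive variance obeys
$$
D\lesssim N\left(\frac{\operatorname{Var}\mathbf x+\operatorname{Var}[\phi(\mathbf z)-\gamma\mathbf z]}{\operatorname{Var}\mathbf z}\right)^{1/4}+\sqrt{N\bar r}.
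$$
This includes chaotic states. If $r=o(N)$, a dimension proportional to $N$ requires input or nonlinear distortion comparable in size to the activity itself.

## VI. Discussion

Under Assumptions 1–3, whether low-rank structure forces low-dimensional dynamics is decided by the part of the connectivity that a low-rank approximation discards. If that part is stable in mean square, high-dimensional responses are possible, as Wan and Rosenbaum found. Otherwise, no alignment, strength or tuning of the low-rank part can produce them in a stable network.

The results also constrain circuits that are stabilized by a small population. Tuning the outgoing weights of $r$ neurons changes the connectivity by rank at most $r$. If a fraction $\alpha\le1/2$ of the neurons stabilizes a Gaussian network with $\rho>1$, the dimension is at most of order $\sqrt\alpha N$ and the gain is at least exponential in $1/\alpha$. Because of this gain, proportional rank is the physically plausible part of the regime $\rho>1$.

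Some questions remain. The networks that attain $\sqrt{Nr}$ in our construction are close to marginal stability, and a fixed stability margin might lower the maximum. We have not shown that the exponent of $g$ in Claim 3 is optimal. Our lower bounds on the gain use the lower bound on $c_x$, so they do not cover band-limited input or input with a Gaussian autocovariance. Claim 3 has no such restriction.

## Appendix A: Comparison to previous work

Wan and Rosenbaum [3] give a sufficient condition for high-dimensional responses when $W_0$ has bounded rank and is independent of a stable random bulk. Thibeault et al. [1] bound the error of reduced models for autonomous dynamics. Our results concern driven dynamics and hold uniformly over $W_0$.

The covariance spectrum of a stable random bulk was studied by Hu and Sompolinsky [11] and by Zavatone-Veth [12]. The closest rigorous result is due to Feng [13]. For an i.i.d. bulk with no low-rank part, Feng finds the exact profile on which variance concentrates as instability is approached, and shows that $o(N)$ components suffice. We do not find a profile, but we treat general bulks, unstable bulks and arbitrary low-rank parts. A trade-off between transient amplification and dimension was observed in [14].

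Singular value decay for Lyapunov equations with low-rank forcing or low-rank updates is studied in [15,16]. In our setting the forcing has full rank and the spectrum of the bulk can cross the stability boundary. Exponential costs of control with few actuators are well known [17–19], and Claim 4(a) is an instance of that phenomenon.

Several ideas in the proofs are borrowed. Lemma 1 is a matrix form of Wente's inequality [20]. The recursion in Lemma 3 follows Chalker and Mehlig [21]; see also [22]. The last step of Claim 4(c) is covariance assignment [23].

## Appendix B: Measures of dimension

Let $v_1\ge\dots\ge v_N$ be the eigenvalues of $C/\operatorname{tr}C$. Then $\log D$ and $\log D_{\rm PR}$ are their Rényi entropies of orders $1/2$ and $2$, so $D_{\rm PR}\le D\le N$. The unexplained fraction $\theta_k=\sum_{j>k}v_j$ satisfies
$$
\theta_k\le\sqrt{v_k}\sum_j\sqrt{v_j}\le \frac Dk,\qquad \sqrt D\le\sqrt k+\sqrt{N\theta_k}.
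$$
Thus $D=o(N)$ exactly when $o(N)$ components explain a fraction $1-o(1)$ of the variance.

In [3], dynamics are called low-dimensional when a bounded number of components are each much larger than every other component. Neither definition implies the other. For example, take $W=\sigma\mathbf u\mathbf v^T$ with orthonormal $\mathbf u,\mathbf v$. One component stands out as soon as $\sigma\to\infty$. However, $g^2$ is of order $1+\sigma^2/N$, and that component carries almost all variance only if $\sigma\gg\sqrt N$.

## Appendix C: A bound on dimension for any network, and the proof of Claim 1

Let $\Gamma=\{1+i\omega:|\omega|\le2M\}$ and let $\Omega_t$ be its closed $t$-neighborhood. For $0<t\le1$, fix a smooth cutoff $0\le\chi_t\le1$ that equals $1$ on $\Omega_t$, is supported in $\Omega_{2t}$, and has $|\Delta\chi_t|\lesssim t^{-2}$. Then $\|\Delta\chi_t\|_{L^1}\lesssim1/t$. Integrals over the plane are with respect to area. Inequalities between Hermitian matrices are in the semidefinite order.

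**Lemma 1.** *Let $\Phi(\zeta)$ be a holomorphic matrix with independent columns near the closed disc $\mathbb D$ of radius $w$ about $\zeta_0$. Let $\mathcal P$ be the orthogonal projector onto its column space, and let $S=\partial_\zeta\mathcal P$. Then $\Delta\log\det\Phi^*\Phi=4\|S\|_F^2$, and*
$$
\mathcal P(\zeta_0)\le\frac1\pi\int_{\mathbb D}\big(w^{-2}\mathcal P+S^*S+SS^*\big).
$$

*Proof.* Differentiating $\mathcal P=\Phi(\Phi^*\Phi)^{-1}\Phi^*$ gives
$$
S=(I-\mathcal P)\Phi'(\Phi^*\Phi)^{-1}\Phi^*.
$$
Hence $\mathcal PS=0$ and $\mathcal PS^*=S^*$. Also,
$$
\partial\bar\partial\log\det\Phi^*\Phi=\operatorname{tr}\big[(\Phi^*\Phi)^{-1}\Phi'^*(I-\mathcal P)\Phi'\big]=\|S\|_F^2 .
$$

Fix a vector $\xi$, put $\psi=\mathcal P\xi$, and write $\zeta=\zeta_0+se^{i\theta}$. We have
$$
\partial_s\mathcal P=e^{i\theta}S+e^{-i\theta}S^*,\qquad \partial_\theta\mathcal P=is(e^{i\theta}S-e^{-i\theta}S^*).
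$$
It follows that
$$
s\,\partial_s(\xi^*\mathcal P\xi)=2\operatorname{Re}(i\psi^*\partial_\theta\psi),\qquad
\|\partial_\theta\psi\|^2=s^2\xi^*(S^*S+SS^*)\xi .
$$
Expanding $\psi$ in a Fourier series gives $|\int\psi^*\partial_\theta\psi\,d\theta|\le\int\|\partial_\theta\psi\|^2d\theta$. So the mean $a(s)$ of $\xi^*\mathcal P\xi$ on the circle of radius $s$ obeys
$$
|a'(s)|\le\frac s\pi\int_0^{2\pi}\xi^*(S^*S+SS^*)\xi\,d\theta .
$$
Therefore $a(0)\le a(s)+\pi^{-1}\int_{\mathbb D}\xi^*(S^*S+SS^*)\xi$ for $s\le w$. Average this with weight $2s\,ds/w^2$. ∎

Take $U$ in Eq. (3) to have orthonormal columns. Equation (1) is a special case. For $0<\eta\le1$, define
$$
B_1=\zeta-W_1,\qquad B=(I-UU^T)B_1,
$$
$$
P=\eta^2(B^*B+\eta^2)^{-1},\qquad \Lambda=\log\det(B^*B+\eta^2).
$$

**Lemma 2.** *If $\|W_1\|\le M$ and $0<\eta,w\le1$, every stationary solution of Eq. (3) with finite variances and $\operatorname{Var}\mathbf z>0$ satisfies*
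$$
D\lesssim\Big(1+\frac1{\eta^2g^2}\Big)\Big[r+\frac1{w^2}\int_{\Omega_w}\operatorname{tr}P+\int\chi_w\Delta\Lambda\Big]. \tag{C1}
$$
*The constant depends only on $M$.*

*Proof.* We construct one matrix $K$ such that $K\ge P(1+i\omega)$ for all real $\omega$, with trace bounded by a constant times the bracket.

Apply Lemma 1 to $\Phi=\binom{\eta I}{B}$. The upper left block of $\mathcal P$ is $P$. So on $\Gamma$, the matrix $P$ is bounded by the upper left block $K_1$ of
$$
\frac1\pi\int_{\Omega_w}(w^{-2}\mathcal P+S^*S+SS^*).
$$
Moreover, $\operatorname{tr}K_1\lesssim w^{-2}\int_{\Omega_w}\operatorname{tr}P+\int\chi_w\Delta\Lambda$.

Now let $|\zeta|>2M$. The number $\xi^*P\xi$ is the maximum of $|\xi^*v|^2$ subject to $\|v\|^2+\eta^{-2}\|Bv\|^2\le1$. For such $v$, write $B_1v=Ua+Bv$, where $\|a\|\le3|\zeta|/2$. The Neumann series for $B_1^{-1}$ gives
$$
|\xi^*v|\le\frac32\sum_{p\ge0}2^{-p}\|U^T(W_1^T/M)^p\xi\|+\eta\|\xi\| .
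$$
Hence
$$
P\le K_2=9\sum_{p\ge0}2^{-p}(W_1/M)^pUU^T(W_1^T/M)^p+2\eta^2I,
$$
and $\operatorname{tr}K_2\le18r+2N\eta^2$. The term $N\eta^2$ is absorbed by the bracket, because $\operatorname{tr}P\gtrsim N\eta^2$ on $\Omega_w$. Set $K=K_1+K_2$.

Let $\Sigma_z$ and $\Sigma_x$ be the matrix spectral measures of the centered processes. Projecting Eq. (3) off the columns of $U$ gives
$$
B\,d\Sigma_z\,B^*=(I-UU^T)\,d\Sigma_x\,(I-UU^T)\qquad\text{at }\zeta=1+i\omega .
$$
Since $K^{-1}\le I+\eta^{-2}B^*B$ at every frequency,
$$
\operatorname{tr}K^{-1}C\le\operatorname{Var}\mathbf z+\eta^{-2}\operatorname{Var}\mathbf x .
$$
Finally, $(\operatorname{tr}\sqrt C)^2\le\operatorname{tr}K\cdot\operatorname{tr}K^{-1}C$ by Cauchy–Schwarz. ∎

We next express the bound in terms of the bulk. The matrices $B^*B$ and $B_1^*B_1$ differ by rank at most $r$. Writing $s_j$ for the singular values of $B_1$, interlacing gives
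$$
\operatorname{tr}P\le r+\sum_j\frac{\eta^2}{s_j^2+\eta^2}\le r+\min(L_{2\eta}-L_\eta,\;L_\eta-L_0). \tag{C2}
$$
Sylvester's determinant identity gives
$$
\Lambda=L_\eta+f,\qquad f=\log\det\big[\eta^2U^T(B_1B_1^*+\eta^2)^{-1}U\big]. \tag{C3}
$$
On $\Omega_2$ we have $|f|\lesssim r\log(2/\eta)$. Integrating $\chi_w\Delta f$ by parts, we obtain, for every finite network,
$$
D\lesssim\Big(1+\frac1{\eta^2g^2}\Big)\Big[\int L_\eta\Delta\chi_w+\frac1{w^2}\int_{\Omega_w}(L_{2\eta}-L_\eta)+\frac rw\log\frac2\eta\Big]. \tag{C4}
$$

*Proof of Claim 1.* Suppose $g\to\infty$. Divide Eq. (C4) by $N$ and let $N\to\infty$ with $\eta$ and $w$ fixed. Bounded convergence gives
$$
\limsup\frac DN\lesssim\int\ell_\eta\Delta\chi_w+\frac1{w^2}\int_{\Omega_w}(\ell_{2\eta}-\ell_\eta).
$$
As $\eta\downarrow0$, $\ell_\eta\to\ell_0$ locally in $L^1$, so the right side tends to $4\pi\int\chi_w\,d\mu$. As $w\downarrow0$, this tends to $4\pi\mu(\Gamma)=0$.

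Conversely, if $W_0\xi=0$, then
$$
\|\xi\|^2=\xi^*R(\omega)(1+i\omega-W_1)\xi\le\|R(\omega)^*\xi\|\,(|1+i\omega|+M)\|\xi\| .
$$
Thus $\xi^*C\xi\gtrsim\|\xi\|^2$ on a subspace of dimension at least $N-r$. Consequently,
$$
g^2\gtrsim1-\frac rN,\qquad \frac DN\gtrsim\frac{(1-r/N)^2}{g^2}. \tag{C5}
$$
So $D/N\to0$ implies $g\to\infty$. ∎

## Appendix D: Proofs of Claims 2 and 5

Write $A=W-I$ and $A_1=W_1-I$.

*Proof of Claim 2(a).* Suppose that $g$ is bounded along a subsequence. By Claim 1, it suffices to deduce that $\mathcal E<\infty$.

Let the columns of $U$ span the column space of $W_0$. Let $\Pi_j$ project onto the orthogonal complement of the columns of $U,A_1U,\dots,A_1^{j-1}U$, with $\Pi_0=I$. Then $I-\Pi_j$ has rank at most $jr$, and
$$
\Pi_{j+1}A=\Pi_{j+1}A_1=\Pi_{j+1}A_1\Pi_j. \tag{D1}
$$
From $i\omega R=I+AR$ we get
$$
|\omega|\,\|\Pi_{j+1}R\|_F\le\sqrt N+(M+1)\|\Pi_jR\|_F .
$$
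Iterating for $|\omega|\ge1$, and using $\|\Pi_mR\|_F\le\|R\|_F$ otherwise, gives
$$
\|\Pi_mR\|_F^2\lesssim\frac N{1+\omega^2}+\frac{\|R\|_F^2}{(1+\omega^2)^m}.
$$
By Plancherel's theorem and Assumption 1,
$$
a^2:=\int_0^\infty\|\Pi_me^{tA}\|_F^2\,dt\lesssim N(1+g^2).
$$

Fix $T$ and write $\|Y\|_T^2=\int_0^T\|Y(t)\|_F^2dt$. Put $Y_j=\Pi_j(e^{tA}-e^{tA_1})$. By Eq. (D1), $\dot Y_{j+1}=\Pi_{j+1}A_1Y_j$, and $Y_j(0)=0$. Hence
$$
\|Y_{m+p}\|_T\le\frac{[(M+1)T]^p}{p!}\|Y_m\|_T\le\frac12\|Y_m\|_T
$$
for some $p$ independent of $N$. Since $r=o(N)$,
$$
\|e^{tA_1}\|_T\le o(\sqrt N)+\|\Pi_{m+p}e^{tA_1}\|_T\le o(\sqrt N)+a+\tfrac12\big(a+\|e^{tA_1}\|_T\big).
$$
Thus $\|e^{tA_1}\|_T\le3a+o(\sqrt N)$. Letting $N\to\infty$ and then $T\to\infty$ gives $\mathcal E<\infty$. ∎

*Proof of Claim 2(b).* Put $E(t)=e^{tA_1}e^{tA_1^T}$ and $C_T=\int_0^TE(t)\,dt$. Since $\mathcal E<\infty$, a diagonal argument gives $T=T(N)>0$ with $\operatorname{tr}E(T)=o(N)$ and $\operatorname{tr}C_T\lesssim N$.

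Let $E_+$ be the spectral part of $E(T)$ with eigenvalues above $1/2$. It has rank $o(N)$. Choose $W_0=-\frac12E_+C_T^{-1}$. Then
$$
AC_T+C_TA^T=-I+E(T)-E_+\le-\tfrac12I .
$$
By Lyapunov's theorem, $A$ is stable and $\int_0^\infty e^{tA}e^{tA^T}dt\le2C_T$. Since $c_x$ is bounded, $\operatorname{tr}C\lesssim N$. Equation (C5) now gives $D\gtrsim N$. ∎

For the last sentence of Claim 2, realize the limiting moments by an element $\mathsf w$ of a von Neumann algebra with trace $\tau$. Brown [8] proved that Brown measure is pushed forward by holomorphic functions, and that $\int|\zeta|^2d\mu_{\mathsf a}\le\tau(\mathsf a^*\mathsf a)$ for every element $\mathsf a$. Taking $\mathsf a=e^{t(\mathsf w-1)}$ gives
$$
\mathcal E\ge\int_0^\infty\!\!\int e^{2t(\operatorname{Re}\zeta-1)}\,d\mu(\zeta)\,dt ,
$$
which is infinite if $\mu\{\operatorname{Re}\zeta>1\}>0$.

*Proof of Claim 5.* The linearized connectivity is $W_0F+W_1F$, where $F=\operatorname{diag}\phi'(\mathbf z^0)$. For deterministic bounded $F$, the matrices $W_1$ and $F$ are asymptotically free [9]. We first make this uniform in $F$.

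On the convex set $\|W_1\|\le3\rho$, the normalized trace of a fixed word in $W_1,W_1^T,F$ is an $O(1/N)$-Lipschitz function of $Z$. By Gaussian concentration, a deviation of fixed size on that set has probability $e^{-cN^2}$. Bounded diagonal matrices have operator-norm nets of size $e^{O(N)}$. A union bound shows that, almost surely, asymptotic freeness holds for all bounded diagonal sequences at once.

Pass to a subsequence along which the empirical law of the diagonal of $F$ converges. The limit of $W_1F$ is a circular element times a free self-adjoint element. Its moments are unchanged by multiplication by $e^{i\theta}$, so Assumption 3 holds. The free Wick formula gives
$$
N^{-1}\operatorname{tr}(W_1F)^k(FW_1^T)^l\to\delta_{kl}\lim\rho_{\rm eff}^{2k}.
$$
So $\mathcal E=\infty$ by the calculation in Eq. (2), and Claim 2(a) applies. Every subsequence has a further subsequence of this kind. ∎

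## Appendix E: Proof of Claim 3

Take $M=\max(1,3\rho)$ and $t_*=N^{-(1-\epsilon)/2}$. Let $\lambda_j$ be the eigenvalues of $W_1$. An event is *overwhelming* if its complement has probability $O(N^{-k})$ for every $k$. We intersect polynomially many such events, including $\|W_1\|\le M$, and then use the Borel–Cantelli lemma. Two published results are needed.

**Local circular law** ([24], Theorem 2.3; see also [25]). Fix $\sigma>0$. Uniformly over $C^2$ functions $\varphi$ supported in a fixed bounded set, which may depend on $N$, it is overwhelming that
$$
\Big|\sum_j\varphi(\lambda_j)-\frac N{\pi\rho^2}\int_{|\zeta|<\rho}\varphi\Big|\le N^\sigma\|\Delta\varphi\|_{L^1}.
$$
For $t_*\le t\le1$, bump functions show that discs of radius $t$ contain $O(Nt^2)$ eigenvalues. A smooth truncation of $|\zeta-\cdot|^{-2}$ has $\|\Delta\varphi\|_{L^1}\lesssim t^{-2}$. For each $\zeta$ in a bounded set, it gives
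$$
\frac{\rho^2}N\sum_{|\lambda_j-\zeta|\ge t}|\lambda_j-\zeta|^{-2}\le2\log\frac1t+O(1). \tag{E1}
$$

**Real Schur form** [26]. Order the real eigenvalues and conjugate pairs by a rule that depends only on the eigenvalues. In a suitable orthonormal basis, randomized within blocks, $W_1$ is block upper triangular with $1\times1$ and $2\times2$ diagonal blocks in that order. Given these blocks, the entries above them are independent $\mathcal N(0,\rho^2/N)$ variables. Any ordering is allowed, since the Jacobian in [26] does not depend on it.

Each $2\times2$ block is unitarily similar to $\left(\begin{smallmatrix}\lambda&d\\0&\bar\lambda\end{smallmatrix}\right)$. Given the eigenvalues, $d\ge0$ has density proportional to
$$
d\,[d^2+4(\operatorname{Im}\lambda)^2]^{-1/2}e^{-Nd^2/2\rho^2}.
$$
Thus $\Pr(d>s)\le e^{-Ns^2/2\rho^2}$, and it is overwhelming that all blocks have $d^2\le N^{\epsilon/2-1}$.

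Order the blocks by increasing $|\operatorname{Re}\lambda-1|$. Let $Q_t$ be the orthogonal projector onto the invariant subspace of the eigenvalues with $|\operatorname{Re}\lambda-1|\le4t$. Define
$$
T_t=W_1-8tQ_t,\qquad G_t(\zeta)=(\zeta-T_t)^{-1}.
$$
This moves those eigenvalues left by $8t$ and leaves the rest of the Schur form unchanged. In particular, $G_t$ is holomorphic on $|\operatorname{Re}\zeta-1|<4t$.

**Lemma 3.** *It is overwhelming that, for all dyadic $t\in[t_*,1]$ and all $\zeta\in\Omega_{2t}$,*
$$
\|G_t\|_F^2\lesssim N/t^2,\qquad \|G_tQ_{2t}\|_F^2\lesssim N .
$$

*Proof.* Fix $t$ and $\zeta$, and condition on the diagonal blocks. Let $S_j$ be the resolvent of the $j$th diagonal block of $T_t$, and put $q_j=\rho^2\|S_j\|_F^2/N$.

Every eigenvalue $\lambda'$ of $T_t$ has $|\operatorname{Re}(\zeta-\lambda')|\ge2t$. So $q_j\lesssim N^{-\epsilon}$, and $\|S_j\|_F^2$ is at most $1+N^{-\epsilon/2}$ times the sum of $|\zeta-\lambda'|^{-2}$ over that block. Cutting the strip into squares of side $t$ shows that the blocks in the range of $Q_{2t}$ contribute
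$$
\sum q_j\lesssim\frac1N\sum_{k\ge0}\frac{Nt^2}{t^2(1+k^2)}\lesssim1 .
$$
By Eq. (E1), the sum over all blocks is at most $2\log(1/t)+O(1)$.

Let $R_j$ be the resolvent of the leading $j$ blocks, and put $h_j=1+\rho^2\|R_j\|_F^2/N$, with $h_0=1$. If $Z_j$ is the Gaussian block column above the $j$th block, then
$$
\|R_j\|_F^2=\|R_{j-1}\|_F^2+\|S_j\|_F^2+\|R_{j-1}Z_jS_j\|_F^2 .
$$
Given the earlier columns, $\xi_j=h_j/h_{j-1}-1$ is a nonnegative constant plus a nonnegative Gaussian quadratic form. Its mean is $q_j$. For $pq_j\le1/4$, the chi-square moment generating function gives
$$
\mathbb E(1+\xi_j)^p\le\mathbb Ee^{p\xi_j}\le e^{pq_j+2p^2q_j^2}.
$$
Take $p=\log^2N$, so that $p^2\sum q_j^2=o(1)$. By Markov's inequality, $h_j\le\exp(1+\sum_{i\le j}q_i)$ except with probability $2e^{-p}$. This proves both bounds at the given point. A grid of spacing $N^{-2}$ and the resolvent identity extend them to all $\zeta$. ∎

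*Proof of Claim 3.* Let $w$ be dyadic with $\sqrt{\bar r/N}\le w\le1$, and put $\eta=w^2$. We show that the bracket in Eq. (C1) is $O(Nw)$ for every $U$. We may assume $r\ge1$.

*Step 1: The contribution of the feedback.* Define
$$
f_t=\log\det(U^TG_t^*G_tU).
$$
By Lemma 1, $f_t$ is subharmonic near $\Omega_{2t}$. For dyadic $t\in[w,1/2]$, the resolvent identity gives
$$
G_t=(I+X)G_{2t},\qquad G_{2t}=(I+X')G_t,
$$
where $X=G_t(T_t-T_{2t})$ and $X'=G_{2t}(T_{2t}-T_t)$. Since $T_t-T_{2t}=Q_{2t}(16t-8tQ_t)$, Lemma 3 gives $\|X\|_F^2,\|X'\|_F^2\lesssim Nt^2$ on $\Omega_{2t}$.

If $Y$ has $r$ orthonormal columns, the arithmetic–geometric mean inequality gives
$$
\log\det\big[Y^*(I+X)^*(I+X)Y\big]\le r\log\big(2+2\|X\|_F^2/r\big).
$$
The right side increases with $r$, and $r\le Nw^2$. Applying this to both $X$ and $X'$ yields
$$
|f_t-f_{2t}|\lesssim Nw^2\log(2t/w)\quad\text{on }\Omega_{2t}.
$$
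Because $\chi_t\le\chi_{2t}$ and $\Delta f_{2t}\ge0$,
$$
\int\chi_t\Delta f_t\le\int\chi_{2t}\Delta f_{2t}+O\Big(\frac{Nw^2}t\log\frac{2t}w\Big).
$$
At $t=1$, Lemma 3 and the bound on $\|T_1\|$ give $|f_1|\lesssim r\log(2N/r)\lesssim Nw$ on $\Omega_2$. Summing over dyadic $t$ gives
$$
\int\chi_w\Delta f_w\lesssim Nw. \tag{E2}
$$

*Step 2: Comparison with $\Lambda$.* Now put $X=-8wG_wQ_w$, so that $G_wB_1=I+X$. Define
$$
H=G_w(B_1B_1^*+\eta^2)G_w^*=(I+X)(I+X)^*+\eta^2G_wG_w^*
$$
and $\Psi=\operatorname{tr}(H-I)-\log\det H\ge0$. By Eq. (C3),
$$
f-2r\log\eta=\log\det(U^TG_w^*H^{-1}G_wU).
$$
Every $h>0$ satisfies $|\log h|\le1+(h-1-\log h)$. Interlacing for compressions of $H^{-1}$ therefore gives $|f-2r\log\eta-f_w|\le r+\Psi$. Set $\Xi=\Psi+L_\eta-L_0$. Using also Eq. (C2),
$$
|\Lambda-L_0-f_w-2r\log\eta|\le r+\Xi,\qquad \operatorname{tr}P\le r+\Xi. \tag{E3}
$$

Since $\log\det H=L_\eta-L_0+2\log|\det(I+X)|$,
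$$
\Xi=\|X\|_F^2+\eta^2\|G_w\|_F^2+2\sum_j\big(\operatorname{Re}x_j-\log|1+x_j|\big).
$$
Here $x_j=-8w/(\zeta-\lambda_j+8w)$, and the sum runs over the $O(Nw)$ moved eigenvalues. On $\Omega_{2w}$, the first two terms are $O(Nw^2)$ by Lemma 3. Also $\operatorname{Re}(\zeta-\lambda_j+8w)\in[2w,14w]$, so $\operatorname{Re}x_j<0$ and
$$
-2\log|1+x_j|\le\log\Big(1+\frac{(14w)^2}{[\operatorname{Im}(\zeta-\lambda_j)]^2}\Big).
$$
The right side integrates to $28\pi w$ along a vertical line. Hence
$$
\int_{\Omega_{2w}}(r+\Xi)\lesssim Nw^3. \tag{E4}
$$

*Step 3: Conclusion.* We have $\int\chi_w\Delta L_0=4\pi\sum_j\chi_w(\lambda_j)\lesssim Nw$. Equations (E2)–(E4) and integration by parts give
$$
\int\chi_w\Delta\Lambda\lesssim Nw,\qquad \frac1{w^2}\int_{\Omega_w}\operatorname{tr}P\lesssim Nw .
$$
By Lemma 2, $D\lesssim(1+w^{-4}g^{-2})Nw$. If $g<1$, the claim follows from $D\le N$. Otherwise take the smallest dyadic $w\ge\max(g^{-1/2},\sqrt{\bar r/N})$. ∎

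## Appendix F: Proof of Claim 4

*Proof of (a).* Fix a closed disc $\mathbb D\subset\{\operatorname{Re}\zeta>1,\ |\zeta|<\rho\}$ and a nonzero smooth $\chi\ge0$ supported in it. By the circular law,
$$
\int L_0\Delta\chi\gtrsim N,\qquad \frac1N\int_{\mathbb D}(L_{\eta_0}-L_0)\to\int_{\mathbb D}(\ell_{\eta_0}-\ell_0).
$$
The last limit is small when $\eta_0$ is small. Since $L_\eta$ increases with $\eta$, there are constants $a>0$ and $\eta_0\in(0,1)$ such that, for large $N$,
$$
\int L_\eta\Delta\chi\ge aN\qquad\text{for all }0<\eta\le\eta_0. \tag{F1}
$$

Define $\tilde L_\eta$ like $L_\eta$, with $W$ in place of $W_1$. Stability makes $\tilde L_0$ harmonic near $\mathbb D$. Apply Cauchy's formula to $\zeta^{-m}(\zeta-W)^{-1}$ on the half-plane $\operatorname{Re}\zeta\ge1$. For $\zeta\in\mathbb D$, this gives
$$
\|(\zeta-W)^{-1}\|_F^2\lesssim\int\frac{\|R(\omega)\|_F^2}{(1+\omega^2)^m}\,d\omega\lesssim Ng^2 .
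$$
Therefore $0\le\tilde L_\eta-\tilde L_0\lesssim N\eta^2g^2$ on $\mathbb D$.

Put $d_\eta=\tilde L_\eta-L_\eta$. Interlacing of singular values gives $|\eta\,\partial_\eta d_\eta|\le2r$. Moreover, $\partial_\zeta L_1$ is the trace of an off-diagonal block of
$$
\left[\begin{pmatrix}0&B_1\\B_1^*&0\end{pmatrix}-i\right]^{-1}.
$$
Adding $W_0$ changes this inverse by a matrix of rank at most $2r$ and norm at most $2$. Thus $|\nabla d_1|\lesssim r$, and $d_\eta$ is within $O(r\log(e/\eta))$ of a constant on $\mathbb D$.

Inserting $L_\eta=\tilde L_0+(\tilde L_\eta-\tilde L_0)-d_\eta$ into Eq. (F1) gives
$$
N\lesssim r\log(e/\eta)+N\eta^2g^2 .
$$
By Eq. (C5), $g\gtrsim1$ when $r\le N/2$. Take $\eta=b/g$ with a sufficiently small constant $b$. Then $\log(eg/b)\gtrsim N/r$. ∎

*Proof of (b).* For $r\le N/2$, part (a) gives $N/\sqrt g\lesssim\sqrt{Nr}$, and Claim 3 applies. For $r>N/2$, use $D\le N$. ∎

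*Proof of (c).* We place $r$ weakly damped modes at each of about $\sqrt{N/\bar r}$ frequencies.

Choose $\omega_0>0$ such that $1+4\omega_0^2<\rho^2$ and $c_x$ varies by at most a factor of $2$ on $[-\omega_0,\omega_0]$. Put $\delta=\sqrt{\bar r/N}$ and $h=\kappa\delta$, where $\kappa$ is a large constant. Implied constants in Steps 1 and 2 do not depend on $\kappa$. We may assume $h\le\omega_0$, since otherwise $r\gtrsim N$ and we can decrease $r$ by a constant factor. Let
$$
J=\{j\in\mathbb Z:0<|j|h\le\omega_0\},\qquad \zeta_j=1+ijh,\qquad k=r|J| .
$$

*Step 1: Nearly orthogonal clusters.* By the local circular law, at least $r$ eigenvalues lie within $2\rho\delta$ of each $\zeta_j$. For $j>0$, call the $r$ nearest ones cluster $j$, and let $Y_j$ be an orthonormal basis of their invariant subspace. Put $Y_{-j}=\overline{Y_j}$. Then
$$
W_1Y_j=Y_j(\zeta_j+E_j)
$$
for an $r\times r$ matrix $E_j$ that is almost surely invertible.

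For $j\ne l$, place the clusters $\pm j,\pm l$ first in the real Schur form. On their invariant subspace, $W_1=\mathcal N+E$, where $\mathcal N$ is normal with the same eigenvalues. The matrix $E$ consists of the entries $d$ and a block triangular Gaussian matrix of size at most $4r$. So it is overwhelming that $\|E\|\lesssim\delta$ for all pairs $j,l$.

On the circle $|\zeta-\zeta_j|=h/2$, the resolvent of $\mathcal N$ has norm at most $4/h$. For large $\kappa$, it differs from the resolvent of $\mathcal N+E$ by at most $32\|E\|/h^2$. Integrating both resolvents against $\zeta-\zeta_j$ gives
$$
\|E_j\|\le2\rho\delta+8\|E\|\lesssim\delta .
$$
By normality, $\|(\mathcal N-\zeta_j)^*Y_j\|=\|(\mathcal N-\zeta_j)Y_j\|\lesssim\delta$. The identity
$$
(\zeta_l-\zeta_j)Y_j^*Y_l=Y_j^*(\mathcal N-\zeta_j)Y_l-Y_j^*(\mathcal N-\zeta_l)Y_l
$$
then gives $\|Y_j^*Y_l\|\lesssim1/(\kappa|j-l|)$. The matrix $Y=[Y_j]_{j\in J}$ has independent columns, because the clusters are disjoint. For large $\kappa$,
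$$
\|Y\|_F^2=k,\qquad \|Y^*Y\|_F^2\le2k .
$$

*Step 2: One set of feedback directions for all clusters.* Let $U=\sum_jY_j$, which is a real $N\times r$ matrix. Define
$$
V_j=(W_1-\zeta_j)^{-1}UE_j,\qquad V=[V_j]_{j\in J}. \tag{F2}
$$
Then $V=Y(I+H)$, where $H_{jj}=0$ and, for $l\ne j$,
$$
H_{lj}=(\zeta_l-\zeta_j+E_l)^{-1}E_j=\frac{E_j}{ih(l-j)}+O\Big(\frac1{\kappa^2(l-j)^2}\Big).
$$
By Hilbert's inequality, the matrix with off-diagonal entries $1/(l-j)$ has norm at most $\pi$. The error terms are summable along rows and columns. So $\|H\|\le1/2$ for large $\kappa$, and $V$ has independent columns with
$$
\operatorname{tr}VV^*\gtrsim k,\qquad \|VV^*\|_F^2\lesssim k. \tag{F3}
$$

The eigenvalues of $W_1$ are almost surely distinct. Hence an arbitrarily small real perturbation of $U$ makes the pair $(W_1,U)$ controllable. Make such a perturbation and continue to define $V$ by Eq. (F2). By continuity, $V$ keeps the properties just stated.

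*Step 3: Assigning the covariance.* By pole placement [27], there is a stable real matrix $\hat A$ such that $\hat A-A_1$ has its columns in $\operatorname{col}U$. Let $\hat C>0$ solve $\hat A\hat C+\hat C\hat A^T=-I$. Put $\Theta=\operatorname{diag}(ijh\,I_r)_{j\in J}$ and, for $s>0$,
$$
\hat C_s=\hat C+sVV^*,\qquad \hat A_s=(\hat A\hat C+sV\Theta V^*)\hat C_s^{-1}.
$$
These matrices are real because $V_{-j}=\overline{V_j}$.

By Eq. (F2), the columns of $A_1V-V\Theta$ lie in $\operatorname{col}U$. Hence $W_0=\hat A_s-A_1$ has rank at most $r$. Since $\Theta^*=-\Theta$, we have $\hat A_s\hat C_s+\hat C_s\hat A_s^T=-I$, so the network is stable.

Now let $s\to\infty$ with $N$ fixed. The Woodbury identity gives
$$
\hat A_s=\hat A+(V\Theta-\hat AV)\big(s^{-1}+V^*\hat C^{-1}V\big)^{-1}V^*\hat C^{-1}.
$$
So $\hat A_s$ converges to a matrix $\hat A_\infty$ with $\hat A_\infty V=V\Theta$.

Let $R_s=(i\omega-\hat A_s)^{-1}$. The positive matrix measure $(2\pi s)^{-1}R_sR_s^*\,d\omega$ has Fourier transform $e^{t\hat A_s}\hat C_s/s$ for $t\ge0$. This converges to $Ve^{t\Theta}V^*$. By Lévy's continuity theorem, the measure converges weakly to point masses $V_jV_j^*$ at the frequencies $jh$. Since $c_x$ is bounded and continuous, the covariance of the network satisfies
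$$
\frac C{2\pi s}\longrightarrow\sum_{j\in J}c_x(jh)V_jV_j^* .
$$
The weights differ by at most a factor of $2$. For large $s$, Eq. (F3) therefore gives $D_{\rm PR}\gtrsim k\gtrsim r\sqrt{N/\bar r}$. ∎
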